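# How Many Exploration Levels Does a Deterministic Policy Gradient Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods learn a deterministic controller by perturbing its actions or its parameters, and their theory prescribes one well-tuned exploration level. We ask whether one level is enough. Consider a smooth MDP with horizon $T$, actions of dimension $d$ and $d_\Theta$ policy parameters, and let $\kappa=\min\{T,d_\Theta/d\}$. We prove that estimating the deterministic policy gradient to accuracy $\delta$ takes $\Theta(T^5d^2\delta^{-4}\log(1+\kappa))$ trajectories, with universal constants. No single level attains this rate, whatever the estimator. For $d\ge\max\{3,\log\kappa\}$, Gaussian white noise with a fixed number $m$ of levels replaces the logarithm by $\kappa^{1/m}$, and with unlimited levels by its square. State-independent action noise of any law replaces it by $T$. All these rates are tight. The optimal estimator also improves the known guarantees for learning an optimal deterministic policy under weak gradient domination.

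## 1. Introduction

A *policy gradient* (PG) method needs noise to learn, even when the controller to be deployed is deterministic. *Action-based* (AB) methods such as REINFORCE (Williams, 1992) and GPOMDP (Baxter & Bartlett, 2001) perturb every action. *Parameter-based* (PB) methods such as PGPE (Sehnke et al., 2010) perturb the parameters once per trajectory.

Montenegro et al. (2024) treat both as *white-noise exploration* with a level $\sigma$, and tune $\sigma$ to the target accuracy. When the deterministic objective is weakly gradient dominated with constant $\alpha$, they obtain the sample complexities

$$\widetilde O\Big(\frac{\alpha^6d_\Theta^2}{(1-\gamma)^{11}\epsilon^5}\Big)\ \text{ for PGPE},\qquad \widetilde O\Big(\frac{\alpha^6d^2}{(1-\gamma)^{14}\epsilon^5}\Big)\ \text{ for GPOMDP}.\tag{1}$$

Thus PB exploration pays for the number of parameters, and AB exploration pays for the horizon. In both proofs, $\sigma$ is made small enough for the noisy gradient to approximate the deterministic one.

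This makes one number responsible for every direction of the parameter space. We ask: *what is gained by exploring around the same policy at several levels, and how many are needed?* The answer identifies the trade-off between horizon and dimension as the cost of using one level. A second level reduces it to its square root, and the best possible exploration reduces it to its logarithm.

**Original Contributions.**

- We give a gradient estimator that reads each eigenspace of the policy's sensitivity matrix at its own exploration level. It needs no critic (Section 5).
- We prove matching lower bounds for action noise, for white noise with a given number of levels, and for unrestricted exploration. They hold for every estimator that sees the full trajectories (Section 6).
- We improve both bounds in (1) to $\widetilde O(\alpha^6d^2(1-\gamma)^{-7}\epsilon^{-5})$, and determine the minimax cost of a proximal policy update (Section 7).

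All proofs are in Appendix A.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $[n]=\{1,\dots,n\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. A map is $L$-LC if it is $L$-Lipschitz, and $L$-LS if its derivative is $L$-Lipschitz.

**Markov Decision Processes.** An MDP has a state space $\mathcal S$, actions in $\mathbb R^d$, an initial distribution, a transition model $p$, a reward $r$, a horizon $T$ and a discount $\gamma\in[0,1]$. The return of a trajectory is $R=\sum_{t<T}\gamma^tr(s_t,a_t)$. Unless stated otherwise, $4\le T<\infty$.

**Deterministic Policies.** A policy $\mu_\theta:\mathcal S\to\mathbb R^d$ has a parameter $\theta\in\mathbb R^{d_\Theta}$, with $d_\Theta\ge d$. Its expected return is $J_D(\theta)$, and $J_D^*=\sup_\theta J_D(\theta)$. For a given $\theta$, let $\mathbb E_0$ denote expectation over the states generated by $\mu_\theta$. The Jacobians and the *sensitivity matrix* are

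$$G_t=\nabla_\theta\mu_\theta(s_t)\in\mathbb R^{d_\Theta\times d},\qquad M=\mathbb E_0\sum_{t<T}G_tG_t^\top .$$

**Gradient Estimation.** A *learner* knows $\mathcal S$, $T$, $\gamma$, the policy class and $\theta$. It collects $N$ trajectories by playing $a_t=\mu_\theta(s_t)+\xi_t$, observes all states and rewards, and outputs $\hat g$. It is *$\delta$-accurate* if $\mathbb E\|\hat g-\nabla J_D(\theta)\|^2\le\delta^2$. Throughout,

$$B=\frac{T^5d^2}{\delta^4},\qquad \kappa=\min\Big\{T,\frac{d_\Theta}{d}\Big\}.$$

## 3. Multi-Level Exploration

We classify learners by their perturbations $\xi_t$. The way they compute $\hat g$ is never restricted.

**Definition 3.1 (White-noise trajectories).** An *AB trajectory at level $\sigma$* uses $\xi_t=\sigma Z_t$, with independent $Z_t\sim\mathcal N(0,I_d)$. A *PB trajectory at level $\sigma$* draws one $Z\sim\mathcal N(0,I_{d_\Theta})$ and uses $\xi_t=\sigma G_t^\top Z$.

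For policies linear in $\theta$, a PB trajectory plays $\mu_{\theta+\sigma Z}$, exactly as PGPE does. In general it plays the linearization of that policy. Our lower bounds use linear policies, so they cover both versions.

**Definition 3.2 (Exploration classes).**

- $\mathsf A$: the sequence $\xi_0,\dots,\xi_{T-1}$ is drawn before each trajectory starts, from any law.
- $\mathsf W_m$: each trajectory is noiseless, or is an AB or PB trajectory at one of $m$ levels fixed in advance.
- $\mathsf W_\infty$: as in $\mathsf W_m$, but each trajectory may use a new level.
- $\mathsf U$: each $\xi_t$ is any randomized function of everything observed so far.

In every class, the choice made for a trajectory may depend on earlier trajectories.

The class $\mathsf A$ contains white, pink and Ornstein–Uhlenbeck action noise. The class $\mathsf W_1$ contains GPOMDP and, for linear policies, PGPE, with isotropic Gaussian noise and any baseline or critic fitted to the data.

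## 4. Fundamental Assumptions

We use Assumptions 4.1–4.4 of Montenegro et al. (2024) with all constants equal to one. Rescaling rewards, actions and parameters brings any instance to this form.

**Assumption 4.1 (Lipschitz and smooth MDP).** We have $|r|\le1$. The density $p(\cdot|s,a)$ is positive with respect to a measure that does not depend on $a$. The maps $a\mapsto\log p(s'|s,a)$ and $a\mapsto r(s,a)$ are 1-LC and 1-LS.

**Assumption 4.2 (Lipschitz and smooth policy).** For every $s$, the map $\theta\mapsto\mu_\theta(s)$ is 1-LC and 1-LS.

In particular, $\|G_t\|\le1$ and $\|G_t\|_F^2\le d$, so $\|M\|\le T$ and $\operatorname{tr}M\le Td$.

For a class $\mathsf C$, let $N_{\mathsf C}$ be the least $N$ with the following property. For every $\mathcal S$, $\gamma$, $\theta$ and policy class satisfying Assumption 4.2, some learner in $\mathsf C$ uses $N$ trajectories and is $\delta$-accurate on all MDPs satisfying Assumption 4.1.

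## 5. Estimating Deterministic Gradients

A *probe* consists of an orthogonal projector $\Pi$, a level $\sigma$ and one of the three kinds below. It collects one trajectory and returns $RW$ as an estimate of $\Pi\nabla J_D(\theta)$.

| Kind | Perturbation $\xi_t$ | Weight $W$ |
|---|---|---|
| AB | $\sigma Z_t$ | $\sigma^{-1}\Pi\sum_tG_tZ_t$ |
| PB | $\sigma G_t^\top Z$ | $\sigma^{-1}\Pi Z$ |
| Projected | $\sigma G_t^\top\Pi Z$ | $\sigma^{-1}\Pi Z$ |

The following lemma bounds the bias one direction at a time.

**Lemma 5.1 (Directional bias).** Under Assumptions 4.1 and 4.2, consider $m$ probes with $\sum_j\Pi_j=I$ and $T\sigma_j\sqrt d\le1$ for all $j$. Put $\chi=m$. If at most one probe is not of the projected kind, one may take $\chi=2$ instead. For a unit vector $v$, let $H_j=(v^\top\Pi_jM\Pi_jv)^{1/2}$. Then

$$\Big|v^\top\Big(\sum_j\mathbb E[RW_j]-\nabla J_D(\theta)\Big)\Big|\lesssim T\Big(\chi d\sum_j\sigma_j^2H_j^2\Big)^{1/2}+T^2d\sum_j\sigma_j^2H_j .$$

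Along an eigenvector of $M$ with eigenvalue $\lambda$, the bias is therefore $O(T\sigma\sqrt{d\lambda})$. Sensitive directions need a small level, but at most $Td/\lambda$ eigenvalues exceed $\lambda$. Insensitive directions can be numerous, but they tolerate a large level, which lowers their variance. This suggests taking $\sigma^2$ proportional to $1/\lambda$.

**The Multi-Level Estimator.** Let $m^*=\max\{1,\lfloor\log_2\kappa\rfloor\}$. The inputs are $m\le m^*$, a base level $\sigma$ and a batch size $N_0$. Put $Q=\kappa^{1/m}$ and $\lambda_j=TQ^{j-m}$ for $j\in[m]$.

1. Collect $N_0$ noiseless trajectories, and let $\hat M$ be the average of $\sum_tG_tG_t^\top$.
2. Let $\Pi_1$ project onto the eigenspaces of $\hat M$ with eigenvalues in $[0,\lambda_1]$. For $j\ge2$, let $\Pi_j$ do the same for $(\lambda_{j-1},\lambda_j]$.
3. For each $j$, run $N_0$ probes with projector $\Pi_j$ and level $\sigma_j=\sigma/\sqrt{\lambda_j}$. If $j=1$ and $d_\Theta>Td$, use the AB kind. Otherwise use the PB kind (*white variant*) or the projected kind (*projected variant*).
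4. Return the sum of the $m$ batch averages.

**Theorem 5.2 (Upper bounds).** For every $\delta\in(0,1]$ and $m\ge1$:

1. $N_{\mathsf A}\lesssim TB$;
2. $N_{\mathsf W_m}\lesssim m^2\kappa^{1/m}B$;
3. $N_{\mathsf W_\infty}\lesssim\log^2(1+\kappa)\,B$;
4. $N_{\mathsf U}\lesssim\log(1+\kappa)\,B$.

Bound 1 is attained by REINFORCE, bounds 2 and 3 by the white variant, and bound 4 by the projected variant with $m=m^*$. The levels depend only on $T,d,d_\Theta,\delta$ and $m$. Only the projectors are learned from data.

## 6. About the Optimality of the Rates

A better estimator might conceivably extract the same information from poorer exploration. Our main result excludes this.

**Theorem 6.1 (Lower bounds).** There is a universal $c>0$ such that, for every $\delta\in(0,c]$ and $m\ge1$:

1. $N_{\mathsf A}\gtrsim TB$;
2. $N_{\mathsf W_m}\gtrsim m^{-2}\kappa^{\frac{d}{(d+2)m}}B$;
3. $N_{\mathsf W_\infty}\gtrsim\log^2(1+\kappa)\,B$, provided that $d\ge3$;
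4. $N_{\mathsf U}\gtrsim\log(1+\kappa)\,B$.

These bounds hold already for finite state spaces, $\gamma=1$ and policies linear in $\theta$.

The power of $\kappa$ in bound 2 is always at least $\kappa^{1/(3m)}$. It is at least $\mathrm e^{-2}\kappa^{1/m}$ when $d\ge\log\kappa$. Together, the two theorems give Table 1.

| Exploration | Trajectories divided by $B$ | Tight when |
|---|---|---|
| State-independent action noise | $\Theta(T)$ | always |
| White noise, one level | $\Theta(\kappa)$ | $d\ge\log\kappa$ |
| White noise, $m$ levels, $m$ fixed | $\Theta(\kappa^{1/m})$ | $d\ge\log\kappa$ |
| White noise, unlimited levels | $\Theta(\log^2(1+\kappa))$ | $d\ge3$ |
| Unrestricted | $\Theta(\log(1+\kappa))$ | always |

*Table 1. Minimax cost of estimating the deterministic policy gradient.*

The first row shows that temporal correlation does not improve action noise in the worst case. The second shows that, with one level, choosing the better of AB and PB exploration is optimal. The last two show that isotropic white noise is suboptimal even with unlimited levels, and that no method removes the trade-off entirely.

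In the hard instances, some parameters are shared by many time steps and others by few. Each group contributes equally to the gradient, and each is best measured by perturbations of a different size. The instances have large state spaces, which prevents the learner from fitting a useful critic.

## 7. Global Convergence Analysis

We now use the estimator for learning, under the hypothesis behind (1).

**Assumption 7.1 (Weak gradient domination).** There are $\alpha>0$ and $\beta\ge0$ such that $J_D^*-J_D(\theta)\le\alpha\|\nabla J_D(\theta)\|+\beta$ for all $\theta$.

**Theorem 7.2 (Last-iterate convergence).** Under Assumptions 4.1, 4.2 and 7.1, let $0<\epsilon\le\min\{\alpha,\alpha^2\}$. Gradient ascent with step size $1/(7T^2)$ and the projected variant achieves $J_D^*-\mathbb EJ_D(\theta_K)\le\epsilon+\beta$ with

$$O\big(\alpha^6\,T^7d^2\log(1+\kappa)\,\epsilon^{-5}\big)$$

trajectories. If $T=\infty$ and $\gamma<1$, then $\widetilde O(\alpha^6d^2(1-\gamma)^{-7}\epsilon^{-5})$ truncated trajectories suffice.

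With one level, the same proof gives $\kappa$ in place of $\log(1+\kappa)$. The rest of the improvement over (1) comes from sharper bounds on bias and smoothness. We do not claim that Theorem 7.2 is optimal. For a proximal policy update, however, the estimator gives the exact rate, logarithm included.

**Theorem 7.3 (Proximal updates).** Let $F(\theta)=J_D(\theta)-\frac\tau2\|\theta-\theta_0\|^2$, where $\tau\ge35T^2$. Suppose that $0<\tau\epsilon\le c'/T$ for a small universal $c'$. Under Assumptions 4.1 and 4.2, the minimax number of trajectories needed to output $\hat\theta$ with $\max F-\mathbb EF(\hat\theta)\le\epsilon$ is

$$\Theta\big(T^5d^2\log(1+\kappa)\,(\tau\epsilon)^{-2}\big).$$

## 8. Related Works

**Deterministic policies.** The closest work is Montenegro et al. (2024), whose Section 7.1 contains (1). Montenegro et al. (2025) lower the level between phases of learning and obtain $\widetilde O(\epsilon^{-5})$, still with one level per gradient estimate. Kumar et al. (2020) estimate deterministic gradients by finite differences in the action. Kallus & Uehara (2020) do so off-policy, given estimates of value functions and density ratios. The recent lower bounds of Paczolay et al. (2026) and Cesani et al. (2026) concern the dependence on accuracy when optimizing stochastic policies.

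**AB and PB exploration.** The trade-off between horizon and dimension appears in Zhao et al. (2011), Metelli et al. (2018) and Vemula et al. (2019). Tu & Recht (2019) and Bastani (2020) prove lower bounds for particular PG methods. We know of no earlier result on the number of exploration levels, or of a minimax rate that is sharp jointly in $T$, $d$ and $d_\Theta$.

**Structured noise.** Our PB trajectories are a form of the state-dependent exploration of Rückstieß et al. (2008). Scaling perturbations by output sensitivity was proposed as a heuristic by Lehman et al. (2018), and perturbing within a learned subspace by Choromanski et al. (2019). Eberhard et al. (2023) study colored action noise empirically. Malladi et al. (2023) obtain dimension-free zeroth-order rates when the Hessian has small effective rank, which we do not assume.

**Proof techniques.** Local perturbations combined with hypothesis testing are standard in zeroth-order lower bounds (Polyak & Tsybakov, 1990; Shamir, 2013). Hiding a latent state behind many random labels is standard in rich-observation RL (Sekhari et al., 2021). Orthogonality of scores is used to bound smoothness by Yuan et al. (2022).

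## 9. Conclusions

The number of exploration levels governs the cost of estimating a deterministic policy gradient. With one level, the trade-off between horizon and parameter dimension cannot be avoided. With logarithmically many levels, each aligned with an eigenspace of the sensitivity matrix, only its logarithm remains, and this is optimal.

Our lower bounds concern gradient estimates and proximal updates. The optimal horizon dependence of the full learning problem under Assumption 7.1 is not settled here, and neither are the exact white-noise rates for very small $d$.

## References

- Bastani (2020). Sample complexity of estimating the policy gradient for nearly deterministic dynamical systems. *AISTATS*.
- Baxter, Bartlett (2001). Infinite-horizon policy-gradient estimation. *JAIR*.
- Cesani, Papini, Restelli (2026). Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.
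- Choromanski et al. (2019). From complexity to simplicity: Adaptive ES-active subspaces for blackbox optimization. *NeurIPS*.
- Eberhard et al. (2023). Pink noise is all you need. *ICLR*.
- Kallus, Uehara (2020). Doubly robust off-policy value and gradient estimation for deterministic policies. *NeurIPS*.
- Kumar et al. (2020). Zeroth-order deterministic policy gradient. arXiv:2006.07314.
- Lehman et al. (2018). Safe mutations for deep and recurrent neural networks through output gradients. *GECCO*.
- Malladi et al. (2023). Fine-tuning language models with just forward passes. *NeurIPS*.
- Metelli et al. (2018). Policy optimization via importance sampling. *NeurIPS*.
- Montenegro, Mussi, Metelli, Papini (2024). Learning optimal deterministic policies with stochastic policy gradients. *ICML*.
- Montenegro, Mussi, Papini, Metelli (2025). Convergence analysis of policy gradient methods with dynamic stochasticity. *ICML*.
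- Paczolay et al. (2026). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
- Polyak, Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*.
- Rückstieß, Felder, Schmidhuber (2008). State-dependent exploration for policy gradient methods. *ECML*.
- Sehnke et al. (2010). Parameter-exploring policy gradients. *Neural Networks*.
- Sekhari et al. (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*.
- Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Tu, Recht (2019). The gap between model-based and model-free methods on the linear quadratic regulator. *COLT*.
- Vemula, Sun, Bagnell (2019). Contrasting exploration in parameter and action space. *AISTATS*.
- Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.
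- Yuan, Gower, Lazaric (2022). A general sample complexity analysis of vanilla policy gradient. *AISTATS*.
- Zhao et al. (2011). Analysis and improvement of policy gradient estimation. *NeurIPS*.

## A. Proofs

### A.1. Proofs from Section 5

**Proof of Lemma 5.1.** For a state sequence $s=(s_0,\dots,s_T)$, define

$$\ell_t(x)=\frac{p(s_{t+1}|s_t,\mu_\theta(s_t)+x)}{p(s_{t+1}|s_t,\mu_\theta(s_t))},\qquad u_t(x)=\nabla\log\ell_t(x),\qquad r_t(x)=\gamma^tr(s_t,\mu_\theta(s_t)+x).$$

Write $u_t=u_t(0)$ and $R_0=\sum_tr_t(0)$. The map $u_t(\cdot)$ is 1-LC and has norm at most 1, and $\ell_t(x)\le\mathrm e^{\|x\|}$. Differentiating under the integral gives

$$\mathbb E_0[\nabla\ell_t(x)\mid s_{0:t}]=0,\qquad\nabla J_D(\theta)=\mathbb E_0\sum_tG_t\big(R_0u_t+\nabla r_t(0)\big).\tag{2}$$

Fix one probe and drop its index. Put $\rho=\sigma\sqrt d\le1/T$ and $b_t=G_t^\top\Pi v$, so that $\mathbb E_0\sum_t\|b_t\|^2=H^2$. Extend $\mathbb E_0$ so that the probe's Gaussian variables, denoted collectively by $Z$, are independent of $s$. All $L^p$ norms in this proof refer to that law. The true law of $(s,Z)$ has density $\Lambda=\prod_t\ell_t(\xi_t)$ with respect to it.

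*Step 1: Gaussian moments.* Let $\varrho_t^2=\mathbb E_0[\|\xi_t\|^2\mid s]$. For the three kinds of probe it equals $\sigma^2d$, $\sigma^2\|G_t\|_F^2$ and $\sigma^2\|\Pi G_t\|_F^2$ respectively, so $\varrho_t\le\rho$.

Given $s$, if $\varrho_t>0$, then $\|\xi_t\|^2/\varrho_t^2$ is a convex combination of squared standard Gaussians. Jensen's inequality gives $\mathbb E_0[\exp(\|\xi_t\|^2/(4\varrho_t^2))\mid s]\le\sqrt2$. Hence, for $1\le p\le8$ and $X=\sum_t\|\xi_t\|$,

$$\mathbb E_0\big[\|\xi_t\|^p\mathrm e^{p\|\xi_t\|}\mid s\big]\lesssim\varrho_t^p,\qquad\mathbb E_0\mathrm e^{pX}\le\frac1T\sum_t\mathbb E_0\mathrm e^{pT\|\xi_t\|}\lesssim1.\tag{3}$$

*Step 2: Integration by parts.* Given $s$, both $W$ and $\xi_t$ are linear in $Z$, and $\mathbb E_0[W\xi_t^\top\mid s]=\Pi G_t$. Gaussian integration by parts yields

$$v^\top\mathbb E[RW]=\mathbb E_0[\Lambda R\,v^\top W]=\mathbb E_0[\Lambda RS+\Lambda D],$$

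where $R=\sum_tr_t(\xi_t)$, $S=\sum_tb_t^\top u_t(\xi_t)$ and $D=\sum_tb_t^\top\nabla r_t(\xi_t)$. Let $S_0$ and $D_0$ be the values of $S$ and $D$ at $\xi=0$. By (2), $v^\top\Pi\nabla J_D(\theta)=\mathbb E_0[R_0S_0+D_0]$.

*Step 3: Expansion of $S$ and $D$.* Put $w_t=\nabla\ell_t(\xi_t)-u_t$, so that $\|w_t\|\le2\|\xi_t\|\mathrm e^{\|\xi_t\|}$. Then

$$u_t(\xi_t)=u_t+w_t-(\ell_t(\xi_t)-1)u_t(\xi_t)=u_t+w_t-(u_t^\top\xi_t)u_t+O\big(\|\xi_t\|^2\mathrm e^{\|\xi_t\|}\big).$$

The last four terms give a decomposition $S=S_0+S_w+S_1+S_2$, where $S_1$ is linear in $Z$. By (2), both $u_t$ and $w_t$ are martingale differences given $Z$. We use orthogonality for $S_0$ and $S_w$, and Cauchy–Schwarz over $t$ for the other sums. With (3), this gives

$$\|S_0\|_{L^2}\le H,\qquad\|S-S_0\|_{L^2}\lesssim\sqrt TH\rho,\qquad\|S_2\|_{L^2}\lesssim\sqrt TH\rho^2,$$

$$\|D_0\|_{L^2}\le\sqrt TH,\qquad\|D-D_0\|_{L^2}\lesssim\sqrt TH\rho .$$

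*Step 4: Expansion of $\Lambda$ and $\Lambda R$.* Let $U=\sum_tu_t^\top\xi_t$. Burkholder's inequality and (3) give $\|U\|_{L^8}\lesssim\sqrt T\rho$. Moreover, $|\log\Lambda-U|\le\frac12\sum_t\|\xi_t\|^2$ and $|\Lambda-1-\log\Lambda|\le(\log\Lambda)^2\mathrm e^X$. By Hölder's inequality,

$$\|\Lambda-1-U\|_{L^2}\lesssim T\rho^2,\qquad\|\Lambda-1\|_{L^2}\lesssim\sqrt T\rho.$$

Let $R_1=\sum_t\nabla r_t(0)^\top\xi_t$. Write $\Lambda R=R_0+\Psi_1+\Psi_2$, where $\Psi_1=R_0U+R_1$ is linear in $Z$ and

$$\Psi_2=(R-R_0-R_1)+U(R-R_0)+(\Lambda-1-U)R.$$

We have $|R|\le T$, $|R_1|\le X$, $|R-R_0|\le X$ and $|R-R_0-R_1|\le\frac12\sum_t\|\xi_t\|^2$. Therefore $\|\Psi_2\|_{L^2}\lesssim T^2\rho^2$ and $\|\Lambda R-R_0\|_{L^2}\lesssim T^{3/2}\rho$.

*Step 5: Cancellation.* Given $s$, the products $R_0S_1$, $\Psi_1S_0$ and $UD_0$ are linear in $Z$, so they have mean zero. The bias of the probe along $v$ is thus $\mathbb E_0[R_0S_w+D-D_0]$ plus

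$$\mathbb E_0\big[R_0S_2+\Psi_2S_0+(\Lambda R-R_0)(S-S_0)+(\Lambda-1-U)D_0+(\Lambda-1)(D-D_0)\big].$$

By Cauchy–Schwarz and Steps 3 and 4, the displayed remainder is $O(T^2\rho^2H)$. Summing it over the probes gives the second term of the lemma.

*Step 6: Summing the main terms.* Restore the index $j$ and put $y_t=\sum_j\|b_t^j\|\varrho_t^j$. After integrating out the Gaussian variables, the main terms sum to $\mathbb E_0\sum_t(R_0A_t+A_t')$, where

$$A_t=\sum_j(b_t^j)^\top\mathbb E_0[w_t^j\mid s],\qquad A_t'=\sum_j(b_t^j)^\top\mathbb E_0[\nabla r_t(\xi_t^j)-\nabla r_t(0)\mid s].$$

Both are $O(y_t)$ by (3). Moreover, $A_t$ depends only on $(s_t,s_{t+1})$ and is a martingale difference by (2). Since $|R_0|\le T$, the sum of the main terms is $O\big(T(\mathbb E_0\sum_ty_t^2)^{1/2}\big)$.

Finally, $\sum_j(\varrho_t^j/\sigma_j)^2\le\chi d$. Indeed, each probe contributes at most $d$, and the projected probes together contribute at most $\|G_t\|_F^2\le d$. By Cauchy–Schwarz, $y_t^2\le\chi d\sum_j\sigma_j^2\|b_t^j\|^2$, which gives the first term of the lemma. ∎

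**Proof of Theorem 5.2.** Take $\chi=m$ for the white variant and $\chi=2$ for the projected one. Suppose that $T\sigma\sqrt d\le1$. Since $\|\hat M\|\le T=\lambda_m$, the projectors sum to $I$. Every $\lambda_j$ is at least 1, and $Q\ge2$ unless $m=1$. Hence $\sigma_j\le\sigma$ and $\sum_j\sigma_j^2\le2\sigma^2$.

*Bias.* Let $\eta=\|\hat M-M\|$. Each sampled matrix has squared Frobenius norm at most $T^2d$, so $\mathbb E\eta\le T\sqrt{d/N_0}$. Given $\hat M$,

$$H_j^2\le(\lambda_j+\eta)\|\Pi_jv\|^2\le(1+\eta)\lambda_j\|\Pi_jv\|^2.$$

Thus $\sum_j\sigma_j^2H_j^2\le(1+\eta)\sigma^2$, and Cauchy–Schwarz gives $\sum_j\sigma_j^2H_j\le\sqrt{2(1+\eta)}\,\sigma^2$. By Lemma 5.1, the squared norm of the conditional bias is $O(\chi T^2d\sigma^2(1+\eta))$.

*Variance.* A PB or projected probe has $\mathbb E\|W_j\|^2=\operatorname{rank}(\Pi_j)\lambda_j/\sigma^2$. An AB probe has $\mathbb E\|W_j\|^2\le Td\lambda_j/\sigma^2$, because the vectors $G_tZ_t$ are martingale differences under the true law.

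The first probe therefore contributes at most $\kappa d\lambda_1/\sigma^2=QTd/\sigma^2$. For the others, $\sum_{j\ge2}\operatorname{rank}(\Pi_j)\lambda_j\le Q\operatorname{tr}\hat M\le QTd$. Since $|R|\le T$, we obtain for $N_0\ge T^2d$ that

$$\mathbb E\|\hat g-\nabla J_D(\theta)\|^2\lesssim\chi T^2d\sigma^2+\frac{QT^3d}{\sigma^2N_0}.$$

Choose $\sigma^2$ to be a small constant times $\delta^2/(\chi T^2d)$, and $N_0$ a large constant times $\chi QB$. Both standing conditions hold, and the estimator is $\delta$-accurate with $(m+1)N_0\lesssim m\chi QB$ trajectories.

This proves bound 2 for $m\le m^*$. At $m=m^*$ we have $Q\le4$, which gives bounds 3 and 4, as well as bound 2 for larger $m$. For bound 1, use a single AB probe with $\Pi_1=I$ and $\lambda_1=T$. The same calculation applies with $Q$ replaced by $T$. ∎

### A.2. Proofs from Section 6

**The Hard Instances.** Let $n$ be the power of two with $T/4<n\le T/2$, and put $\omega=n^{-1/2}$. Let $\mathcal K$ be a set of $q$ distinct powers of two, each at most $n$, with $d\sum_{k\in\mathcal K}k\le d_\Theta$. For $k\in\mathcal K$, split $\{0,\dots,n-1\}$ into $k$ equal blocks, and let $b_k(t)\in[k]$ be the block containing $t$.

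At time $t\le n$, the state displays $t$, fresh uniform signs $g_t\in\{\pm1\}^{\mathcal K}$, and a label $\pi_t(c_t,j_t)$. Here $c_t\in\{-n,\dots,n\}$ is a counter with $c_0=0$, the index $j_t$ is fresh and uniform in $[V]$, and $\pi_t$ is a permutation of $\{-n,\dots,n\}\times[V]$. The permutations are part of the unknown MDP. The label determines the counter, so the process below is Markov.

The parameter contains one vector $\theta_{k,b}\in\mathbb R^d$ for each $k\in\mathcal K$ and $b\in[k]$. Any other coordinates are ignored. For $t<n$, set

$$\mu_\theta(s_t)=q^{-1/2}\sum_{k\in\mathcal K}g_{t,k}\,\theta_{k,b_k(t)},$$

and set $\mu_\theta=0$ afterwards. Assumption 4.2 holds. The gradient is to be estimated at $\theta=0$, so $a_t=\xi_t$.

Let $\psi(a)=a(1-\|a\|^2)_+^3$, and let $h_k=h\sqrt k$, where $0<h\le n^{-1/2}$. For unknown signs $z_{k,b}\in\{\pm1\}^d$, define

$$f_t(a)=\frac{c_*}{\sqrt d}\sum_{k\in\mathcal K}g_{t,k}\,h_k^2\,\big\langle z_{k,b_k(t)},\psi(a/h_k)\big\rangle .$$

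For $t<n$, the counter moves by $\pm1$ with probability $(1\pm f_t(a_t))/2$, wrapping around in unreachable states. At time $n$, the process enters an absorbing state $y\in\{\pm1\}$ whose conditional mean is $\frac12\sin(\omega c_n)$. The reward is $y$ in that state and zero elsewhere, and $\gamma=1$.

*Regularity.* For a unit vector $v$, the function $\langle v,\psi(\cdot)\rangle$ is $C^2$ and vanishes outside the unit ball. Its gradient has norm at most 7, and its Hessian at $a$ has norm at most $42\|a\|$. The sums $\sum_kh_k$ and $\sum_{k:h_k\ge\|a\|}\|a\|/h_k$ are bounded by geometric series. Hence a small universal $c_*$ makes $|f_t|$, $\|\nabla f_t\|$ and $\|\nabla^2f_t\|$ at most $1/4$. The log transition density depends on the action only through $\log(1\pm f_t)$, so Assumption 4.1 holds.

*The gradient.* Under $\mu_\theta$, the increments of the counter are independent. Therefore

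$$J_D(\theta)=\frac{T-n-1}2\operatorname{Im}\prod_{t<n}\big(\cos\omega+\mathrm i\sin\omega\;\mathbb Ef_t(\mu_\theta(s_t))\big).$$

Using $\psi(0)=0$, $\nabla\psi(0)=I$ and $\mathbb Eg_{t,k}g_{t,k'}=\mathbf 1\{k=k'\}$, we find

$$\nabla_{\theta_{k,b}}J_D(0)=\frac{\Gamma\,z_{k,b}}{\sqrt{qdk}},\qquad\Gamma=\frac{c_*}2(T-n-1)\,n\cos^{n-1}(\omega)\sin(\omega)\,h\asymp T^{3/2}h.\tag{4}$$

In particular, $\|\nabla J_D(0)\|=\Gamma$. We will choose $h$ so that $\Gamma=2\delta$ or $\Gamma=2\sqrt q\,\delta$. Since $q\le T$, both choices satisfy $h\le n^{-1/2}$ when $\delta\le c$. Note that

$$\frac{nh^4}{d^2}\asymp\frac{(\Gamma/\delta)^4}{B}.\tag{5}$$

**Hiding the Counter.** Draw $z$ and the permutations independently and uniformly. In the *ideal experiment*, the displayed labels are replaced by independent uniform labels.

To couple the two experiments, reveal each $\pi_t$ only as needed. At every visit to time $t$, propose a uniform label. If neither this label nor $j_t$ has occurred at time $t$ before, accept it as $\pi_t(c_t,j_t)$. Otherwise declare failure and continue with the correct conditional law. The experiments agree unless a failure occurs, which has probability at most $(n+1)N^2/V$. For a given $N$, we take $V$ large enough to make this negligible.

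Let $\mathbb P_z$ be the law of the ideal experiment, including the learner's randomness. Let $I_k$ be the average of $\mathrm{KL}(\mathbb P_z\|\mathbb P_{z'})$, where $z$ is uniform and $z'$ flips one uniformly chosen coordinate $z_{k,b,i}$, with $b\in[k]$ and $i\in[d]$.

**Lemma A.1 (Reduction to testing).** Every learner using $N$ trajectories has, on some instance, mean squared error at least

$$\frac{\Gamma^2}{2q}\sum_{k\in\mathcal K}\big(1-\sqrt{I_k/2}\big)_+-\frac{\Gamma^2(n+1)N^2}V .$$

*Proof.* By (4), a wrong sign in coordinate $(k,b,i)$ costs at least $\Gamma^2/(qdk)$. These costs sum to $\Gamma^2$. In the ideal experiment, the sign is wrong with probability at least $\frac12(1-\mathbb E_z\mathrm{TV}(\mathbb P_z,\mathbb P_{z'}))$. Apply the inequalities of Pinsker and Jensen for each $k$, and then subtract the failure probability of the coupling. ∎

In the next lemma, $\sum^*$ runs over all $N$ trajectories and all $t<n$. Expectations refer to the ideal experiment with uniform $z$. For the classes $\mathsf A$, $\mathsf W_m$ and $\mathsf W_\infty$, all the noise of a trajectory can be drawn before it starts. Let $\mathcal G$ be the σ-field generated by this noise and the past.

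**Lemma A.2 (Information at each scale).** Let $Y_t^k=g_{t,k}\psi(a_t/h_k)$. Every learner satisfies

$$I_k\lesssim\frac{h^4}{d^2}\,\mathbb E\sum\nolimits^*\|Y_t^k\|^2.\tag{6}$$

Every learner in $\mathsf A$ or $\mathsf W_\infty$ satisfies

$$I_k\lesssim\frac{h^4}{d^2}\,\mathbb E\sum\nolimits^*\Big(\big\|\mathbb E[Y_t^k\mid\mathcal G]\big\|^2+\frac kn\|Y_t^k\|^2\Big).\tag{7}$$

*Proof.* In the ideal experiment, only the conditional law of $y$ depends on $z$. Given everything observed before $y$, the counter increments are independent with means $f_t=f_t(a_t)$. Thus $y$ has mean $\frac12\operatorname{Im}P$, where

$$P=\prod_{t<n}(\cos\omega+\mathrm if_t\sin\omega).$$

Use primes for the same quantities under $z'$. The divergence between two random signs with means $u,u'\in[-\frac12,\frac12]$ is at most $\frac43(u-u')^2$. By the chain rule, each trajectory contributes at most $\mathbb E|P-P'|^2$ to the divergence. For the flipped coordinate $(k,b,i)$,

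$$\Delta_t:=f_t-f_t'=2c_*z_{k,b,i}\,d^{-1/2}h^2k\,Y_{t,i}^k\,\mathbf 1\{b_k(t)=b\}.$$

All factors of $P$ and $P'$ have modulus at most 1, and a block has length $n/k$. Hence

$$|P-P'|^2\le\frac1n\Big(\sum_t|\Delta_t|\Big)^2\le\frac1k\sum_t\Delta_t^2.$$

Averaging over the $kd$ pairs $(b,i)$ gives (6).

For (7), condition on $\mathcal G$. Each $a_t$ is then a function of $g_t$, so the pairs $(f_t,f_t')$ are independent over $t$. For a set $A$ of times, let $E_A$ be the difference of the two products restricted to $A$, and let $P'_A$ be the second of these products. Put $\mathcal D=\max_A\mathbb E|E_A|^2$. By independence, $|\mathbb EE_A|\le\omega\sum_t|\mathbb E\Delta_t|$. For $t\in A$,

$$E_A=\cos\omega\,E_{A\setminus t}+\mathrm i\sin\omega\,\big(f_tE_{A\setminus t}+\Delta_tP'_{A\setminus t}\big).$$

The first term does not depend on $g_t$, and $|f_t|\le1/2$. The Efron–Stein inequality therefore gives

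$$\operatorname{Var}E_A\le\frac1n\sum_{t\in A}\Big(\frac{\mathcal D}2+2\,\mathbb E\Delta_t^2\Big).$$

Adding the squared mean, maximizing over $A$ and rearranging, we get

$$\mathcal D\le\frac2n\Big(\sum_t|\mathbb E\Delta_t|\Big)^2+\frac4n\sum_t\mathbb E\Delta_t^2\le\frac4k\sum_t\Big((\mathbb E\Delta_t)^2+\frac kn\mathbb E\Delta_t^2\Big).$$

Averaging over $(b,i)$ gives (7). ∎

**Proof of Theorem 6.1.** We use two further facts. First, for every action,

$$\sum_{k\in\mathcal K}\|Y_t^k\|^2\le\sum_{k:\,h_k\ge\|a_t\|}\frac{\|a_t\|^2}{h_k^2}\le2.\tag{8}$$

Second, in an AB or PB trajectory at level $\sigma>0$, we have $a_t\sim\mathcal N(0,\sigma^2I_d)$ given the earlier trajectories. Put $\rho^2=d\sigma^2$ and $x_k=\mathrm eh_k^2/\rho^2$. The Chernoff bound for the lower tail of a chi-squared variable gives

$$\mathbb P(\|a_t\|\le h_k)\le\min\{1,x_k^{d/2}\}.\tag{9}$$

Noiseless trajectories have $Y_t^k=0$ and contribute nothing.

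For bounds 1, 3 and 4, take $\Gamma=2\delta$. By Lemma A.1 and Jensen's inequality, for large $V$ a $\delta$-accurate learner must have $\bar I:=q^{-1}\sum_kI_k\ge1/8$.

*Bound 1.* Take $\mathcal K=\{1\}$. The actions are $\mathcal G$-measurable and the signs are fresh, so $\mathbb E[Y_t^1\mid\mathcal G]=0$. By (7) and (5), $\bar I\lesssim Nh^4/d^2\asymp N/(TB)$.

*Bound 4.* Take $q=\max\{1,\lfloor\frac12\log_2\kappa\rfloor\}\asymp\log(1+\kappa)$ and $\mathcal K=\{1,2,4,\dots,2^{q-1}\}$. This set is admissible, since $\sum_kk\le\kappa$ and $\max\mathcal K\le\sqrt T/2<n$. By (6), (8) and (5), $\bar I\lesssim N/(qB)$.

*Bound 3.* Keep this choice of $\mathcal K$. Since $k/n\le2/\sqrt T\lesssim1/q$, (8) gives $\sum_k\frac kn\|Y_t^k\|^2\lesssim1/q$. In an AB trajectory, $\mathbb E[Y_t^k\mid\mathcal G]=0$.

In a PB trajectory, write $a_t=a'+g_{t,k}\zeta$, where $\zeta=\sigma q^{-1/2}Z_{k,b_k(t)}$ and $a'$ does not involve $g_{t,k}$. Then

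$$\mathbb E[Y_t^k\mid\mathcal G]=\tfrac12\,\mathbb E\Big[\psi\Big(\frac{a'+\zeta}{h_k}\Big)-\psi\Big(\frac{a'-\zeta}{h_k}\Big)\,\Big|\,\mathcal G\Big].$$

As $\psi$ is 7-LC and vanishes outside the unit ball, this vector has norm $O\big(h_k^{-1}\|\zeta\|\,\mathbb P(\|a_t\|\le h_k\mid\mathcal G)\big)$.

The vector $g_{t,k}\zeta$ is one of $q$ i.i.d. Gaussian summands of $a_t$, so

$$\mathbb E[\|\zeta\|^2\mid a_t]=\frac{\|a_t\|^2+(q-1)\rho^2}{q^2}.$$

Conditioning on $\|a_t\|\le h_k$ can only lower the mean of $\|a_t\|^2$, which is $\rho^2$. Together with (9), this yields

$$\mathbb E\big\|\mathbb E[Y_t^k\mid\mathcal G]\big\|^2\lesssim\frac{\mathbb E[\|\zeta\|^2\mathbf 1\{\|a_t\|\le h_k\}]}{h_k^2}\le\frac{\rho^2}{qh_k^2}\,\mathbb P(\|a_t\|\le h_k)\le\frac{\mathrm e}q\min\{x_k^{-1},x_k^{d/2-1}\}.$$

The $x_k$ form a geometric sequence with ratio 2. For $d\ge3$, the sum over $k$ is therefore $O(1/q)$, whatever the level. By (7) and (5), $\bar I\lesssim N/(q^2B)$.

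*Bound 2.* If $\kappa^{1/m}<8$, the claim follows from bound 4. Otherwise, let $Q_0$ be the largest power of two not exceeding $(\kappa/4)^{1/m}$. Then $Q_0\ge\max\{2,\kappa^{1/m}/8\}$. Take $\mathcal K=\{1,Q_0,\dots,Q_0^m\}$, which is admissible because $Q_0^m\le\kappa/4$. Here $q=m+1$, and we set $\Gamma=2\sqrt q\,\delta$. By Lemma A.1, a $\delta$-accurate learner must now have $I_k\ge1/8$ for *every* $k\in\mathcal K$.

We have $\|Y_t^k\|\le\|a_t\|/h_k$ and $\|Y_t^k\|\le\mathbf 1\{\|a_t\|\le h_k\}$. By (9), a trajectory at a given level satisfies

$$\mathbb E\|Y_t^k\|^2\le\mathrm e\min\{x_k^{-1},x_k^{d/2}\}.$$

The right side exceeds $\mathrm eQ_0^{-d/(d+2)}$ only if

$$Q_0^{-2/(d+2)}<x_k<Q_0^{d/(d+2)}.$$

The endpoints of this open interval have ratio $Q_0$, so it contains $x_k$ for at most one $k$. There are $m$ levels and $m+1$ values of $k$, so some $k$ is missed by every level. For that $k$, (6) and (5) give

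$$\frac18\le I_k\lesssim\frac{Nq^2}{B}\,Q_0^{-d/(d+2)},$$

which is the claim. ∎

### A.3. Proofs from Section 7

**Lemma A.3 (Smoothness).** Under Assumptions 4.1 and 4.2, $J_D$ is $2T^{3/2}$-LC and $L$-LS with $L=7T^2$.

*Proof.* Let $p_\theta$ be the density of the state sequence under $\mu_\theta$, and let $R_\theta$ be its return. For a unit vector $v$, the score $S^v=\partial_v\log p_\theta$ is a sum of $T$ martingale differences bounded by 1. Hence $\mathbb E(S^v)^2\le T$. We have

$$\partial_vJ_D=\int p_\theta\,(R_\theta S^v+\partial_vR_\theta),\qquad|R_\theta|\le T,\qquad|\partial_vR_\theta|\le T,$$

which gives the first claim.

For each state sequence, $S^v$ and $\partial_vR_\theta$ are $2T$-LC in $\theta$. Along a line with unit direction $w$, the integrand is therefore locally Lipschitz. Almost everywhere, its derivative is bounded in absolute value by

$$p_\theta\big(T|S^w||S^v|+T|S^w|+T|S^v|+2T^2+2T\big).$$

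This integrates to at most $7T^2$, and Tonelli's theorem gives the second claim. ∎

**Proof of Theorem 7.2.** Let $\theta_{k+1}=\theta_k+\hat g_k/L$, where $\hat g_k$ is the projected variant at $\theta_k$ with $\delta=\epsilon/(2\alpha)\le1$. By smoothness,

$$J_D(\theta_{k+1})\ge J_D(\theta_k)+\frac{\|\nabla J_D(\theta_k)\|^2-\|\hat g_k-\nabla J_D(\theta_k)\|^2}{2L}.$$

Put $e_k=J_D^*-\beta-\mathbb EJ_D(\theta_k)$. Assumption 7.1 and Jensen's inequality give

$$e_{k+1}\le e_k-\frac{(e_k)_+^2-\epsilon^2/4}{2L\alpha^2}.$$

If $e_k\ge\epsilon/2$, then $e_{k+1}\le e_k$. If $e_k<\epsilon/2$, then $e_{k+1}\le\epsilon/2+\epsilon^2/(8L\alpha^2)\le\epsilon$. So once the sequence is at most $\epsilon$, it stays so.

While $e_k$ and $e_{k+1}$ both exceed $\epsilon$, we have $1/e_{k+1}\ge1/e_k+3/(8L\alpha^2)$. Hence $e_K\le\epsilon$ for $K=\lceil8L\alpha^2/(3\epsilon)\rceil$. Multiplying $K$ by bound 4 of Theorem 5.2 proves the first claim.

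Now let $T=\infty$. The $t$-th term of $J_D$ and its gradient have norm at most $\gamma^t(t+1)$. Truncating at time $T'$ thus changes $J_D$ and $\nabla J_D$ by at most $\upsilon=\sum_{t\ge T'}\gamma^t(t+1)$. The truncated objective satisfies Assumption 7.1 with $\beta+(2+\alpha)\upsilon$, and returning to $J_D$ costs another $2\upsilon$. Some $T'=\widetilde O((1-\gamma)^{-1})$ makes $(4+\alpha)\upsilon\le\epsilon/2$. Apply the first claim with accuracy $\epsilon/2$. ∎

**Proof of Theorem 7.3.** Translate so that $\theta_0=0$. Since $\tau\ge5L$, the function $F$ is $\frac45\tau$-strongly concave and $\frac65\tau$-LS. Its maximizer satisfies $\tau\theta^*=\nabla J_D(\theta^*)$.

*Upper bound.* Put $\delta=\sqrt{\tau\epsilon}/4$ and $K=\lceil\log_5(2T^{3/2}/\delta)\rceil$. For $k<K$, set $\theta_{k+1}=\hat g_k/\tau$, where $\hat g_k$ estimates $\nabla J_D(\theta_k)$ to accuracy $\delta_k=\min\{1,2^{K-1-k}\delta\}$.

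The errors $e_k=\tau(\mathbb E\|\theta_k-\theta^*\|^2)^{1/2}$ satisfy $e_0\le2T^{3/2}$ and $e_{k+1}\le e_k/5+\delta_k$. Thus $e_K\le3\delta$, and

$$\max F-\mathbb EF(\theta_K)\le\frac{3e_K^2}{5\tau}\le\epsilon.$$

Since $\delta^2\le1/T$, we have $\sum_k\delta_k^{-4}\le K+2\delta^{-4}\lesssim\delta^{-4}$. Theorem 5.2 gives the claimed number of trajectories.

*Lower bound.* Put $\delta=\sqrt{10\tau\epsilon}$, and use the instances from bound 4 of Theorem 6.1. They have $\|\nabla J_D(0)\|=2\delta$, so $(\tau-L)\|\theta^*\|\le2\delta$ and

$$\|\tau\theta^*-\nabla J_D(0)\|\le L\|\theta^*\|\le\delta/2.$$

By strong concavity, a successful output satisfies $\mathbb E\|\tau\hat\theta-\tau\theta^*\|^2\le\frac52\tau\epsilon=\delta^2/4$. Hence $\tau\hat\theta$ is a $\delta$-accurate gradient estimate on all these instances. By the proof of bound 4, this requires $\Omega\big(T^5d^2\log(1+\kappa)(\tau\epsilon)^{-2}\big)$ trajectories. ∎
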